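\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\allowdisplaybreaks[4]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\ep}{ep}
\DeclareMathOperator{\mep}{mep}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Testing exchangeability in polynomial time
  with nearly optimal e-power against all Markov alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
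  The optimal e-value for testing the exchangeability of $N$ observations
  involves an average over $N!$ permutations.
  We show that, against every Markov alternative,
  a fraction $1-O(1/\ln N)$ of its e-power can be attained in polynomial time
  by an exactly valid randomized e-variable.
  Nothing is assumed about the size of the observation space,
  about mixing, or about homogeneity in time.
  The proof rests on a new entropy inequality for random permutations
  and on an average-case substitute for van der Waerden's bound on permanents.
  The result is best possible apart from the power of $\ln N$,
  even for homogeneous chains,
  if learning with errors is subexponentially hard.
  For Vovk's uniform mixture of Markov chains on any finite space
  we show, using recent algorithms for contingency tables,
  that the loss of e-power can be made arbitrarily small.
\end{abstract}

\section{Introduction}

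Permutation tests are usually carried out by sampling random permutations.
For e-values this shortcut is costly.
A Monte Carlo e-value based on $M$ permutations \cite{Koning,Dombowsky}
never exceeds $M+1$,
whereas the optimal e-value typically grows exponentially in the number $N$ of observations.
Vovk \cite{Vovk} computed the optimal e-value in linear time
for binary observations and the uniform mixture of Markov chains,
and he asked about the computational complexity for larger observation spaces.
In this paper we determine, up to the power of a logarithm,
what fraction of the e-power against Markov alternatives
must be given up for the sake of polynomial running time
when the observation space is arbitrary.

The earlier guarantees need a small observation space.
If it has $k$ elements, the exchangeability lower benchmark of \cite{Vovk}
loses at most $k\ln(N+1)$ of e-power,
and the online method of \cite[Sect.~2.5]{Ramdas} has regret of order $k^2\ln N$.
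These bounds are vacuous for $k\ge N$,
as happens with words or with numerical measurements.
Pairwise betting \cite{Saha} applies to general spaces,
but it bets only on the order within consecutive pairs.

The setting is described in Sect.~\ref{sec:testing}.
Our main result, Theorem~\ref{thm:main}, gives a polynomial-time algorithm
whose output $E$ is an e-variable and satisfies
\[
  \ep_Q(E)\ge\left(1-\frac{14}{\ln N}\right)\mep(Q)-\delta
\]
for all large $N$ and all Markov alternatives $Q$.
Here $\ep$ is the e-power, $\mep$ is its maximum over all e-variables,
and $\delta$ is the numerical accuracy.
The alternative is given to the algorithm and may depend on $N$ in any way.

The e-variable is a likelihood ratio
in which the average over permutations is replaced
by the value of a convex minimization problem,
and which is then raised to a power slightly less than~1.
Its validity comes from an entropy inequality proved in Sect.~\ref{sec:entropy}.
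That inequality extends, from single coordinates to blocks,
the asymptotic form of a theorem of Bristiel and Caputo \cite{BC}.
In Sect.~\ref{sec:blocks} we show that, for independent blocks,
the convex relaxation costs no e-power at all.
Section~\ref{sec:algorithm} reduces Markov alternatives to independent blocks
and presents the algorithm.

Section~\ref{sec:UMM} treats the particular mixture used in \cite{Vovk},
now on any finite space.
In Sect.~\ref{sec:limits} we prove a converse to the main result:
under a standard cryptographic assumption,
the relative loss $14/\ln N$ cannot be reduced below a fixed power of $1/\ln N$.
Open questions are listed in Sect.~\ref{sec:conclusion}.

\section{Testing exchangeability}
\label{sec:testing}

Fix a finite \emph{observation space} $\mathbf{Z}$ and a \emph{horizon} $N\ge3$,
and set $[N]:=\{1,\dots,N\}$.
For a sequence $z$ and a tuple of indices $I=(i_1,\dots,i_\ell)$
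we write $z_I:=(z_{i_1},\dots,z_{i_\ell})$.
A permutation $\pi$ is also a tuple, so $z_\pi$ is a rearrangement of $z$.
The \emph{bag} $t(z)$ is the multiset of the elements of $z$.
A probability measure on $\mathbf{Z}^N$ is \emph{exchangeable}
if sequences with the same bag are equally probable.

An \emph{e-variable} is a nonnegative function $E$ of the data sequence,
and possibly of independent random bits,
whose expectation is at most 1 under each exchangeable probability measure.
Its \emph{e-power} under an alternative probability measure $Q$
is $\ep_Q(E):=\E_Q\ln E$.
Set
\[
  \bar Q(z):=\frac{1}{N!}\sum_\pi Q(z_\pi),
  \qquad
  E^*(z):=\frac{Q(z)}{\bar Q(z)}\le N!
  \qquad(0/0:=0).
\]
Then $E^*$ is an e-variable, and every e-variable satisfies
\begin{equation}\label{eq:numeraire}
  \E_Q(E/E^*)\le\E_{\bar Q}E\le1.
\end{equation}
By Jensen's inequality, $E^*$ attains the \emph{maximum e-power}
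\begin{equation}\label{eq:mep}
  \mep(Q)
  =
  \KL(Q\,\|\,\bar Q)
  =
  \E\ln\bigl|t^{-1}(t(Z))\bigr|-H(Z\mid t(Z)),
\end{equation}
where $Z\sim Q$ and $H$ is entropy
(see \cite[Lemma~3.2]{Vovk} and \cite{Koning}).
In particular, $0\le\mep(Q)\le N\ln N$.

\subsection*{Markov alternatives and testing algorithms}

A \emph{Markov alternative} is a probability measure of the form
\[
  Q(z)=P_1(z_1)\prod_{j=2}^N P_j(z_j\mid z_{j-1});
\]
it is \emph{homogeneous} if $P_2=\dots=P_N$.
Observations are strings of at most $b$ bits,
so $\mathbf{Z}$ may be exponentially large in $b$.
The initial and transition probabilities are ratios of $b$-bit integers,
supplied on request.
A \emph{testing algorithm} is a randomized algorithm
that has this access to $Q$, reads the data sequence,
and outputs a rational number;
for every $Q$, its output must be an e-variable.

\section{An entropy inequality for random permutations}
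\label{sec:entropy}

Let $X$ be a random permutation of $[n]$, $n\ge2$, with an arbitrary distribution.
For a set or tuple $A$ of positions,
let $D_A$ be the Kullback--Leibler divergence of the distribution of $X_A$
from the distribution that $X_A$ would have if $X$ were uniform.
Set $D:=D_{[n]}$.
We will use the following result of Barthe, Cordero-Erausquin, Ledoux, and Maurey
\cite[Proposition~21]{BCLM},
stated in its entropy form \cite[Theorem~4]{CS}.

\begin{lemma}\label{lem:BCLM}
  For any nonnegative weights $c_A$, $A\subseteq[n]$,
  \[
    \sum_A c_A D_A
    \le
    D\max_{i<j}\sum_{A\cap\{i,j\}\ne\emptyset}c_A
    \le
    2D\max_j\sum_{A\ni j}c_A.
  \]
\end{lemma}

Now let $n=m\ell$, and let $T$ be the set of all $\ell$-tuples of distinct elements of $[n]$.
The symbol $\Av$ stands for the arithmetic mean over $T$.
Fix \emph{blocks} $B_1,\dots,B_m\in T$ that partition $[n]$.
By Lemma~\ref{lem:BCLM},
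\begin{equation}\label{eq:two}
  \Sigma:=\sum_{i=1}^m D_{B_i}\le2D;
\end{equation}
for $\ell=1$ this is due to Carlen, Lieb, and Loss \cite{CLL}.
The factor 2 would cost us half of the e-power, and the next theorem removes it.

\begin{theorem}\label{thm:entropy}
  If $M:=m/(4\ell^2)>1$, then
  \[
    \sum_{i=1}^m D_{B_i}\le\left(1+\frac{12}{\ln M}\right)D.
  \]
\end{theorem}

For $\ell=1$ the best factor is $n\ln n/\ln n!=1+(1+o(1))/\ln n$
\cite[Corollary~1.14 and Lemma~4.1]{BC},
so a logarithmic term is unavoidable.
As in Radhakrishnan's proof of Bregman's theorem \cite{Radhakrishnan},
we reveal $X$ in a random order.
The difficulty specific to $\ell>1$ is that a tuple of positions
can meet the same block more than once.
We will use Gibbs's inequality:
if $f,g\ge0$ and $\Av f=1$, then
\begin{equation}\label{eq:Gibbs}
  \Av(f\ln g)\le\Av(f\ln f)+\ln\Av g.
\end{equation}

\begin{proof}
  For $I,x\in T$ set $f_I(x):=|T|\,\Prob(X_I=x)$.
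  Then $\Av_x f_I(x)=1$.
  We also have $\Av_I f_I(x)=1$, since exactly one $I$ satisfies $X_I=x$.
  Moreover, $D_I=\Av_x\phi(f_I(x))$, where
  \begin{equation}\label{eq:phi}
    \phi(y):=y\ln y-y+1\ge(\sqrt y-1)^2\ge\frac{(y-1)^2}{2(y+1)}.
  \end{equation}

  \emph{The chain rule.}
  Reveal $X_{B_1},\dots,X_{B_m}$ in a uniformly random order independent of $X$.
  Consider the stage at which $k$ blocks are still hidden;
  let $A$ be their union and $B_i$ the block to be revealed next.
  The contribution of this stage to $D$ is the expected divergence
  of the conditional distribution of $X_{B_i}$
  from the uniform distribution on the tuples of distinct values not seen so far.
  The latter is the conditional distribution of $X_I$,
  where $I$ is drawn uniformly from the tuples in $T$ contained in $A$,
  independently of $X$.

  Given only $i$ and $k$, the tuple $I$ has density
  \begin{equation}\label{eq:r}
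    r_{ik}(I)
    =
    \frac{(m\ell)_\ell}{(k\ell)_\ell}\,
    \frac{(k-1)_{\ell-J}}{(m-1)_{\ell-J}}
  \end{equation}
  with respect to the uniform distribution on $T$.
  Here $(y)_j:=y(y-1)\cdots(y-j+1)$,
  and $\ell-J$, with $J=J_i(I)$, is the number of blocks other than $B_i$ that $I$ meets.
  Hence $X_I$ has density $h_{ik}(x):=\Av_I r_{ik}(I)f_I(x)$.
  Averaging over $A$ and over the revealed values,
  and using the joint convexity of divergence, we obtain
  \begin{equation}\label{eq:chain}
    D\ge\frac1m\sum_{k=1}^m\sum_{i=1}^m K_{ik},
    \qquad
    K_{ik}:=\Av\left(f_{B_i}\ln\frac{f_{B_i}}{h_{ik}}\right)\ge0.
  \end{equation}

  \emph{Moments of $r_{ik}$.}
  Fix $k$, set $a:=m/k$, and suppose that an integer $p\ge2$ satisfies $(4a)^p\le M$.
  Then $k\ge16\ell^2$.
  Write $r:=r_{ik}$ and
  \[
    c_i(I):=\bigl(1+2|r(I)-1|\bigr)^p-1.
  \]
  The first fraction in \eqref{eq:r} lies between $a^\ell$
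  and $a^\ell(1-1/k)^{-\ell}\le a^\ell(1+2\ell/k)$.
  The second is a product of $\ell-J$ factors,
  each between $(1-\ell/k)/a$ and $1/a$.
  Thus $|r-1|\le2\ell^2/k$ if $J=0$.
  If $J\ge1$, then $r\le2a^J$, and so $1+2|r-1|\le(4a)^J$.
  Since $4ap\le(4a)^p\le M$, in both cases
  \[
    1+c_i(I)\le\exp(4p\ell^2/k)\,(4a)^{pJ}\le e^{1/4}M^J.
  \]
  Draw a uniform $I\in T$ one coordinate at a time.
  Then $J$ counts the coordinates that fall in $B_i$ or in a block already met.
  After $s<\ell$ draws, this happens with conditional probability
  at most $(\ell^2-s)/(n-s)\le\ell/m$.
  Therefore $\Av M^J\le(1+M\ell/m)^\ell\le e^{1/4}$, and
  \begin{equation}\label{eq:c}
    \Av c_i\le e^{1/2}-1<0.65.
  \end{equation}

  \emph{Moments of $h_{ik}$.}
  Write $h:=h_{ik}$ and suppress the argument $x$.
  As $\Av_I r(I)=\Av_I f_I=1$,
  \[
    h-1
    =
    \Av_I\left(\frac{f_I+1}{2}\cdot2(r(I)-1)\frac{f_I-1}{f_I+1}\right).
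  \]
  The weights $(f_I+1)/2$ average to 1, and $|f_I-1|\le f_I+1$.
  So Jensen's inequality and \eqref{eq:phi} give, for each $s\ge2$,
  \[
    |h-1|^s\le\Av_I\bigl((2|r(I)-1|)^s\phi(f_I)\bigr).
  \]
  Expand $h^p=(1+(h-1))^p$ and average over $x$.
  The linear term vanishes, and we are left with
  $\Av h^p\le1+\Av_I(c_i(I)D_I)$.
  Now \eqref{eq:Gibbs} with $f:=f_{B_i}$ and $g:=h^p$ yields
  \[
    K_{ik}\ge D_{B_i}-\frac1p\Bigl(D_{B_i}+\Av_I(c_i(I)D_I)\Bigr).
  \]

  By \eqref{eq:c}, the weights $\sum_i c_i(I)/|T|$, $I\in T$, sum to at most $0.65m$.
  They are invariant under the permutations of $[n]$ that preserve the partition into blocks,
  and these permutations act transitively on $[n]$.
  Hence the tuples containing a given position
  have total weight at most $0.65m\ell/n=0.65$.
  By Lemma~\ref{lem:BCLM}, $\sum_i\Av_I(c_i(I)D_I)\le1.3D$.
  Together with \eqref{eq:two} this gives
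  \begin{equation}\label{eq:stage}
    \sum_{i=1}^m K_{ik}\ge\Sigma-\frac{3.3}{p}D.
  \end{equation}

  \emph{Summing over the stages.}
  Set $\lambda_k:=\ln M/\ln(4m/k)$.
  For every $k$ we have $\sum_i K_{ik}\ge\Sigma-5D/\lambda_k$.
  Indeed, if $\lambda_k\ge2$, this follows from \eqref{eq:stage}
  with $p:=\lfloor\lambda_k\rfloor\ge\frac23\lambda_k$;
  and if $\lambda_k<2$, the right-hand side is nonpositive by \eqref{eq:two}.
  Substituting into \eqref{eq:chain} and using $m!\ge(m/e)^m$,
  \[
    \Sigma-D
    \le
    \frac{5D}{\ln M}\cdot\frac1m\sum_{k=1}^m\ln\frac{4m}{k}
    \le
    \frac{5(1+\ln4)}{\ln M}D
    \le
    \frac{12}{\ln M}D.
    \qedhere
  \]
\end{proof}

Define $\kappa=\kappa(m,\ell)$ by $1/\kappa:=\min(2,1+12/\ln M)$ if $M>1$,
and by $\kappa:=1/2$ otherwise.
Then $\kappa\Sigma\le D$ in all cases.
The standard duality between entropy inequalities and Brascamp--Lieb inequalities \cite{CCE}
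turns this into a rule for multiplying e-values that belong to different blocks.

\begin{corollary}\label{cor:product}
  Let $g_1,\dots,g_m:T\to[0,\infty)$ satisfy $\Av g_i\le1$.
  If $\Pi$ is a uniformly random permutation of $[n]$, then
  $\E\prod_{i}g_i(\Pi_{B_i})^\kappa\le1$.
\end{corollary}

\begin{proof}
  Call this expectation $\mu$; we may assume $\mu>0$.
  Let $X$ have density $\pi\mapsto\prod_i g_i(\pi_{B_i})^\kappa/\mu$.
  By \eqref{eq:Gibbs},
  $\ln\mu=\kappa\sum_i\E\ln g_i(X_{B_i})-D\le\kappa\Sigma-D\le0$.
\end{proof}

\section{Alternatives with independent blocks}
\label{sec:blocks}

In this section the horizon is $n=m\ell$, and the alternative is
$Q(z)=\prod_{i=1}^m Q_i(z_{B_i})$
for arbitrary probability measures $Q_i$ on $\mathbf{Z}^\ell$.
For $u\in\mathbb{R}^n$ and $I\in T$ write $u(I):=\sum_{j\in I}u_j$.
Our replacement for $\bar Q(w)$ is the \emph{capacity}
$C(w):=\inf_u C(w,u)$, where
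\[
  C(w,u):=e^{-u_1-\dots-u_n}\prod_{i=1}^m\Av_I\bigl(Q_i(w_I)e^{u(I)}\bigr).
\]
Each block chooses its observations from the bag independently of the other blocks,
and the multipliers $u_j$ enforce only that each observation be used once on average.
The capacity depends on $w$ only via its bag.

For $\ell=1$, $n!\,\bar Q(w)$ is a permanent, the minimization is matrix scaling,
and van der Waerden's bound says that $C(w)\le\bar Q(w)$ for all $w$;
see \cite{LSW,Gurvits}.
For $\ell>1$ we are summing over the perfect matchings of a hypergraph.
The pointwise bound then fails,
since there may be a fractional perfect matching and no integral one.
It does hold on average, which is all that e-power requires.

\begin{lemma}\label{lem:capacity}
  Let $W\sim\bar Q$ and
  $u^*_j:=-\ln\bar Q(W_j\mid W_1,\dots,W_{j-1})$, $j\in[n]$.
  Then
  \[
    \E\ln C(W,u^*)\le\E\ln\bar Q(W).
  \]
\end{lemma}

We never compute $u^*$; it only shows that the minimum over $u$ is small enough.
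The argument is related to the chain-rule proof of Shearer's inequality.

\begin{proof}
  Since $e^{-u^*_1-\dots-u^*_n}=\bar Q(W)$,
  by Jensen's inequality it suffices to show that
  $\E(Q_i(W_I)e^{u^*(I)})\le1$ for each $i$ and each $I\in T$.
  Define the conditional distributions $\bar Q(\cdot\mid w_1,\dots,w_{j-1})$
  arbitrarily when the condition has probability zero.
  The factor $e^{u^*(I)}$ cancels the conditional probabilities with $j\in I$, and so
  \[
    \E\bigl(Q_i(W_I)e^{u^*(I)}\bigr)
    \le
    \sum_{y\in\mathbf{Z}^\ell}Q_i(y)
    \sum_{w:w_I=y}\;\prod_{j\notin I}\bar Q(w_j\mid w_1,\dots,w_{j-1}).
  \]
  The inner sum equals 1, as we see by summing out the $w_j$, $j\notin I$,
  in decreasing order of $j$.
\end{proof}

\begin{proposition}\label{prop:blocks}
  The function $(Q/C)^\kappa$, interpreted as $0$ where $Q=0$,
  is an e-variable, and its e-power is at least $\kappa\mep(Q)$.
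\end{proposition}

\begin{proof}
  Fix $w$ with $Q(w)>0$; then $C(w)\ge Q(w)/|T|^m>0$.
  For any $u$, let $g_i(I)$ be $Q_i(w_I)e^{u(I)}$ divided by its mean over $I$.
  For each permutation $\pi$ the tuples $\pi_{B_i}$ partition $[n]$, and so
  $\prod_i g_i(\pi_{B_i})=Q(w_\pi)/C(w,u)$.
  By Corollary~\ref{cor:product},
  the mean of $(Q(w_\pi)/C(w,u))^\kappa$ over $\pi$ is at most~1.
  Letting $C(w,u)\to C(w)$ proves validity.
  The bound on e-power follows from Lemma~\ref{lem:capacity},
  because $C$ and $\bar Q$ depend only on the bag,
  and the bag has the same distribution under $Q$ and $\bar Q$.
\end{proof}

\section{A polynomial-time algorithm for Markov alternatives}
\label{sec:algorithm}

A Markov chain splits into independent blocks
once we condition on some of the observations,
as in Besag's coding method \cite{Besag}.
We choose these observations by a random shift, as in Baker's method \cite{Baker}.
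The following lemma shows that this is cheap, whatever the alternative.

\begin{lemma}\label{lem:separators}
  Let $Q$ be any probability measure on $\mathbf{Z}^N$ and $Z\sim Q$.
  Let $S\subseteq[N]$ be a random set independent of $Z$
  with $\Prob(j\in S)\le\sigma$ for all $j$.
  If $Q'$ is the conditional distribution of $Z_{[N]\setminus S}$ given $S$ and $Z_S$, then
  \[
    \E\mep(Q')\ge(1-2\sigma)\mep(Q).
  \]
\end{lemma}

\begin{proof}
  Let $\Pi$ be an independent uniformly random permutation of $[N]$,
  and define $W$ by $Z=W_\Pi$.
  Given $W$, the density of $\Pi$ is $\pi\mapsto Q(W_\pi)/\bar Q(W)$.
  Let $D$ and $D_S$ refer to this conditional distribution;
  then $\E D=\mep(Q)$.
  The conditional density of $\Pi_S$, evaluated at $\Pi_S$, is $\bar Q^S(Z)/\bar Q(Z)$,
  where $\bar Q^S(z)$ is the mean of $Q(z_\pi)$
  over the permutations $\pi$ fixing each element of $S$.
  Hence
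  \[
    \E(D-D_S)=\E\ln\frac{Q(Z)}{\bar Q^S(Z)}=\E\mep(Q').
  \]
  It remains to note that $\E D_S\le2\sigma\E D$ by Lemma~\ref{lem:BCLM}.
\end{proof}

Set
\[
  \ell:=\lceil\log_2N\rceil,
  \qquad
  m:=\lfloor N/(\ell+1)\rfloor,
  \qquad
  n:=m\ell,
  \qquad
  \eta:=c_0(\delta/N)^2,
\]
where $\delta\in(0,1)$ is the required accuracy and $c_0>0$ is a small absolute constant.
Regard the positions as residues modulo $N$.
For a shift $s$, the $i$th block consists of the $\ell$ positions
following $s+(i-1)(\ell+1)$, for $i\in[m]$.
Let $S$ be the set of the remaining positions.
It contains both neighbours of each block, and $|S|\le m+\ell$.
We renumber the positions outside $S$ by $[n]$,
so that the notation of Sects~\ref{sec:entropy} and~\ref{sec:blocks} applies.

Treat $P_1(z_1)$ as a function of the pair $(z_N,z_1)$,
so that $Q$ is a product of $N$ factors indexed by the edges of a cycle.
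For fixed $z_S$, let $q_i:\mathbf{Z}^\ell\to[0,1]$
be the product of the $\ell+1$ factors that involve the $i$th block.
Given $Z_S$, the blocks are independent under $Q$,
and their distributions are proportional to the $q_i$.

There are too many tuples in $T$ to enumerate,
so we use colour coding \cite{AYZ,AR}.
Draw $R:=\lceil3e^\ell\eta^{-2}\ln(2n^\ell/\eta)\rceil$
independent uniformly random colourings $[n]\to[\ell]$.
A colouring is injective on a given $I\in T$ with probability $\ell!/\ell^\ell\ge e^{-\ell}$.
Let $\chi(I)$ be the number of colourings injective on $I$ divided by its expectation.
For $w\in\mathbf{Z}^n$ set
\begin{equation}\label{eq:F}
  A_i(u):=\Av_I\bigl(\chi(I)q_i(w_I)e^{u(I)}\bigr),
  \qquad
  F(u):=\sum_{i=1}^m\ln A_i(u)-\sum_{j=1}^n u_j.
\end{equation}
The whole procedure is given as Algorithm~\ref{alg:main}.

\begin{algorithm}[bt]
  \caption{Computing a nearly optimal exchangeability e-variable}
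  \label{alg:main}
  \begin{algorithmic}[1]
    \Require $z\in\mathbf{Z}^N$, a Markov alternative $Q$, and $\delta\in(0,1)$.
    \Ensure the value of the e-variable $E$.
    \State Draw a uniformly random shift; it determines the blocks, $S$, and $q_1,\dots,q_m$.
    \State Shuffle the observations outside $S$ uniformly at random, obtaining $w\in\mathbf{Z}^n$.
    \State Let $I_i\in T$ be the positions in $w$ to which the $i$th block was moved.
    \State Draw the colourings, which define $\chi$, $A_i$, and $F$ by \eqref{eq:F}.
    \If{$A_i(0)=0$ for some $i$}
      \textbf{return} $\eta$
    \EndIf
    \State Without using $I_1,\dots,I_m$, find $u$ with all $e^{u_j}$ rational
      and $F(u)\le\min_{[0,\rho]^n}F+\eta$, where $\rho:=N(b+\ln N)$.\label{ln:min}
    \State Set $g_i(I):=\chi(I)q_i(w_I)e^{u(I)}/A_i(u)$.
    \State \textbf{return} $\eta+(1-\eta)\prod_i g_i(I_i)^\kappa$,
      rounding the product down with relative error at most $\eta$.
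  \end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
  Algorithm~\ref{alg:main} is a testing algorithm
  and runs in time polynomial in $N$, $b$, and $1/\delta$.
  For every Markov alternative $Q$, its output satisfies
  \begin{equation}\label{eq:finite}
    \ep_Q(E)
    \ge
    \kappa(m,\ell)\left(1-\frac{2}{\ell+1}-\frac{2\ell}{N}\right)\mep(Q)-\delta.
  \end{equation}
  In particular, once $N$ exceeds an absolute constant,
  \begin{equation}\label{eq:main}
    \ep_Q(E)\ge\left(1-\frac{14}{\ln N}\right)\mep(Q)-\delta.
  \end{equation}
\end{theorem}

The guarantee is multiplicative, so it is informative
for weak alternatives, with $\mep(Q)$ bounded,
as well as for strong ones, with $\mep(Q)$ of order $N\ln N$.

\begin{proof}
  \emph{Validity.}
  Suppose the data are exchangeable,
  and condition on the shift, $z_S$, $w$, and the colourings.
  This fixes the functions $g_i$, and $\Av g_i=1$.
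  The concatenation of $I_1,\dots,I_m$ is still a uniformly random permutation of $[n]$.
  By Corollary~\ref{cor:product}, the conditional expectation of the output is at most~1.

  \emph{Running time.}
  Both $2^\ell$ and $R$ are polynomial in $N$ and $1/\delta$.
  For one colouring, consider the sum of $q_i(w_I)e^{u(I)}$
  over the tuples $I$ with distinct colours
  (which automatically have distinct elements).
  Each factor of $q_i$ involves at most two consecutive coordinates.
  So the sum can be computed in $O(2^\ell n^2)$ operations by dynamic programming,
  the state being the set of colours used so far and the last index.
  Replacing $e^{u_j}$ by $0$ and subtracting gives the derivative in $u_j$.

  The function $F$ is convex.
  The gradient of each $\ln A_i$ has nonnegative components summing to $\ell$,
  and so $\|\nabla F\|_2\le2n$.
  Projected gradient descent on $[0,\rho]^n$ therefore reaches accuracy $\eta/2$
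  in $O(n^3\rho^2/\eta^2)$ steps,
  and polynomially many bits of precision suffice.
  Replacing the resulting $e^{u_j}$ by close rational numbers completes line~\ref{ln:min}.
  The values $g_i(I_i)$ are then computed exactly.

  \emph{E-power.}
  Let $Z\sim Q$.
  Let $\mathcal{G}$ be the event that $|\chi(I)-1|\le\eta$ for all $I\in T$.
  It is independent of the data, the shift, and the shuffle,
  and $\Prob(\mathcal{G})\ge1-\eta$ by the Chernoff and union bounds.

  Write $Z':=Z_{[N]\setminus S}$, and let $Q'$ be as in Lemma~\ref{lem:separators}.
  Given the shift and $Z_S$, the measure $Q'$ has independent blocks,
  and $w$ has distribution $\overline{Q'}$.
  Let $C$ and $u^*$ be defined from $Q'$ as in Sect.~\ref{sec:blocks}.
  The numbers $u^*_j$ are nonnegative, and their sum is at most $\rho$ because
  \[
    \overline{Q'}(w)\ge Q'(Z')/n!\ge Q(Z)/N!\ge2^{-bN}N^{-N}.
  \]
  Hence $F(u)\le F(u^*)+\eta$.
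  On $\mathcal{G}$ all $A_i(0)$ are positive, and
  \[
    \prod_i g_i(I_i)
    =
    e^{-F(u)}\prod_i\chi(I_i)q_i(w_{I_i})
    \ge
    e^{-\eta}\left(\frac{1-\eta}{1+\eta}\right)^m\frac{Q'(Z')}{C(w,u^*)},
  \]
  since the normalizing constants of the $q_i$ cancel.
  By Lemmas~\ref{lem:capacity} and~\ref{lem:separators},
  \[
    \E(\ln E\mid\mathcal{G})
    \ge
    \kappa\,\E\mep(Q')-O(N\eta)
    \ge
    \kappa\left(1-\frac{2|S|}{N}\right)\mep(Q)-O(N\eta).
  \]
  Outside $\mathcal{G}$ we have $E\ge\eta$.
  As $\mep(Q)\le N\ln N$, the total additive error is
  $O(\eta N\ln N+\eta\ln(1/\eta))$, which is at most $\delta$ if $c_0$ is small.
  This proves \eqref{eq:finite}.

  Finally, $m/(4\ell^2)=N^{1-o(1)}$,
  so the coefficient of $\mep(Q)$ in \eqref{eq:finite}
  is $1-(12+2\ln2+o(1))/\ln N$.
  This gives \eqref{eq:main}.
\end{proof}

As stressed in \cite{Vovk}, $\ln E^*$ can be very volatile,
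so a statement about its mean alone may say little about a single experiment.
However, $\ln E$ is close to $\ln E^*$ on the observed data sequence itself.
In the next two corollaries $N$ is large enough for \eqref{eq:main} to hold and $\ln N>14$.

\begin{corollary}
  For every Markov alternative $Q$,
  \[
    \E_Q\left|\ln E-\ln E^*\right|\le\frac{14}{\ln N}\mep(Q)+\delta+1.
  \]
\end{corollary}

\begin{proof}
  Apply $|\ln y|\le2y/e-\ln y$ to $y:=E/E^*$,
  and use \eqref{eq:numeraire} and \eqref{eq:main}.
\end{proof}

The next corollary covers composite alternatives and their Bayes mixtures.
For polynomially many candidates
(such as a grid of parameter values, or the possible locations of a changepoint)
it preserves polynomial time at an extra cost of $O(\ln N)$.

\begin{corollary}
  Let $Q_\theta$ be finitely many Markov alternatives with prior probabilities $\gamma_\theta>0$,
  and let $E_\theta$ be the outputs of Algorithm~\ref{alg:main} for them.
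  Set $E:=\sum_\theta\gamma_\theta E_\theta$ and $Q:=\sum_\theta\gamma_\theta Q_\theta$.
  Then $E$ is an e-variable, and
  \begin{align*}
    \ep_{Q_\theta}(E)&\ge(1-14/\ln N)\mep(Q_\theta)-\ln(1/\gamma_\theta)-\delta
    \quad\text{for all $\theta$},\\
    \ep_Q(E)&\ge(1-14/\ln N)\mep(Q)-H(\gamma)-\delta.
  \end{align*}
\end{corollary}

\begin{proof}
  The first inequality follows from $E\ge\gamma_\theta E_\theta$.
  For the second, average over $\theta$
  and use the convexity of $Q\mapsto\KL(Q\,\|\,\bar Q)$.
\end{proof}

\begin{remark}
  Theorem~\ref{thm:main} extends to Markov alternatives of any fixed order $r$,
  with $12+2r$ in place of $14$ in \eqref{eq:main}.
  It suffices to separate the blocks by $r$ positions
  and to keep the last $r$ indices in the dynamic programming.
\end{remark}

\section{The UMM alternative on a finite observation space}
\label{sec:UMM}

Let $\mathbf{Z}=[k]$, $k\ge2$.
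Under the \emph{uniformly mixed Markov} (UMM) alternative $Q$,
the first observation is uniform,
and the rows of the transition matrix $P$ are drawn independently
from the uniform distribution on the simplex.
For $k=2$ this is the alternative of \cite{Vovk}.

A \emph{table} is a nonnegative integer matrix.
We use two results from recent preprints,
on which no other part of this paper depends.
First, the number of tables with given row and column sums can be approximated
with relative error $\epsilon$, with probability at least $3/4$,
in time polynomial in the input length and $1/\epsilon$ \cite{OpenAI-count}.
Second, a uniformly random table with given row and column sums
can be generated in expected polynomial time \cite{OpenAI-sample}.

\begin{theorem}\label{thm:UMM}
  For the UMM alternative $Q$ there is an e-variable $E$,
  computable in time polynomial in $N$, $k$, and $1/\delta$,
  with $\ep_Q(E)\ge\mep(Q)-\delta$.
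\end{theorem}

The obstacle to applying the results on tables directly
is that the transitions must link up into a single path.
We drop this requirement and show that little is lost on average.
For a permutation $\sigma$ of $\{0,1,\dots,N\}$ with $\sigma(0)\ne0$, set
\[
  \wt(\sigma,z):=\frac{1}{k\,N!}\,\E\prod_{j:\,j\ne0,\ \sigma(j)\ne0}P(z_j,z_{\sigma(j)}).
\]
The permutations $\sigma$ with a single cycle correspond to the orderings of $z$,
so their weights sum to $\bar Q(z)$.
Let $\hat Q(z)$ be the sum of the weights of all $\sigma$.

\begin{lemma}\label{lem:loops}
  $\E_Q(\hat Q/\bar Q)\le\sum_z\hat Q(z)\le ekN^2$.
\end{lemma}

\begin{proof}
  The first inequality holds because $\hat Q/\bar Q$ depends only on the bag.
  When we sum over $z$, the cycle of $\sigma$ containing $0$ contributes $k$,
  and any other cycle, of length $i$, contributes $\tr P^i$.
  The cycle containing $0$ can be chosen in $N!/j!$ ways so as to miss $j$ elements.
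  Therefore $\sum_z\hat Q(z)=\sum_{j<N}\E h_j$,
  where $h_j\ge0$ is the mean, over the permutations of $[j]$,
  of the product of these traces.
  By the exponential formula, for $x\in(0,1)$,
  \[
    \sum_{j\ge0}h_jx^j
    =
    \exp\sum_{i\ge1}\frac{x^i\tr P^i}{i}
    =
    \frac{1}{\det(\mathrm{Id}-xP)}
    =
    \prod_{v=1}^k\frac{1}{1-\rho_v}.
  \]
  The last equality is Gaussian elimination:
  $\rho_v$ is the total weight, with respect to $xP$,
  of the nonempty paths from $v$ to $v$ whose intermediate states are all less than $v$.
  Thus $\rho_v\le x$, and $\rho_v$ depends only on the first $v$ columns of $P$.

  Let $v\le k-2$, and start the chain at $v$.
  Let $\alpha_u$ be the probability
  that its first step into $\{v,\dots,k\}$ is made from $u$.
  Then $\rho_v\le\sum_u\alpha_u\beta_u$,
  where $\beta_u:=P(u,v)/\sum_{v'\ge v}P(u,v')$.
  The $\alpha_u$ sum to 1 and depend only on the first $v-1$ columns of $P$.
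  Each $\beta_u$ is independent of these columns
  and has the beta distribution with parameters $1$ and $k-v$.
  By Jensen's inequality, the conditional expectation of $1/(1-\rho_v)$ given these columns
  is at most $\E(1-\beta_u)^{-1}=(k-v)/(k-v-1)$.
  The product of these bounds is $k-1$.
  The two remaining factors are at most $1/(1-x)$ each.
  Taking $x:=1-1/N$, so that $x^j\ge1/e$ for $j<N$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UMM}]
  Let $N_v$ be the number of occurrences of $v$ in $z$.
  Each $\sigma$ determines $F:=z_{\sigma(0)}$, $L:=z_{\sigma^{-1}(0)}$,
  and the table $(n_{uv})$ counting the factors $P(u,v)$ in its weight.
  This table has row sums $r_u=N_u-\mathbf{1}_{u=L}$
  and column sums $N_v-\mathbf{1}_{v=F}$.
  Given $F$, $L$, and any such table,
  there are $\prod_v(N_v!)^2/\prod_{u,v}n_{uv}!$ permutations $\sigma$, each of weight
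  \[
    \frac{1}{k\,N!}\prod_u\frac{(k-1)!\prod_v n_{uv}!}{(r_u+k-1)!}.
  \]
  (The same Dirichlet integral computes $Q(z)$.)
  The factors $n_{uv}!$ cancel, as in \cite{Vovk}.
  So the part $\hat Q_{FL}$ of $\hat Q(z)$ with given $F$ and $L$
  is an explicit multiple of the number of tables.
  Moreover, $\bar Q(z)=\sum_{F,L}a_{FL}\hat Q_{FL}$,
  where $a_{FL}$ is the probability of obtaining a single cycle
  when we draw a uniform table and then a uniform $\sigma$ with this table.

  Let $\eta\in(0,1/4)$.
  Estimate each $\hat Q_{FL}$ from above with relative error $\eta/4$,
  and each $a_{FL}$ from above with absolute error $\eta/4$.
  Cutting off long runs and taking medians,
  we obtain, in time polynomial in $N$, $k$, and $1/\eta$,
  a number $\tilde Q>0$ that satisfies
  $\bar Q\le\tilde Q\le\bar Q+\eta\hat Q$
  except with probability at most $\eta/N!$.
  Output
  \[
    E:=\eta+(1-2\eta)\min(Q/\tilde Q,N!).
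  \]
  Under exchangeability, $\E E\le\eta+(1-2\eta)(1+\eta)\le1$.
  If the estimate is correct, $\ln(E^*/E)\le-\ln(1-2\eta)+\eta\hat Q/\bar Q$;
  otherwise $\ln(E^*/E)\le\ln(N!/\eta)$.
  By Lemma~\ref{lem:loops}, the loss of e-power is $O(\eta kN^2+\eta\ln(1/\eta))$.
  This is at most $\delta$ when $\eta$ is a small multiple of $\delta^2/(kN^2)$.
\end{proof}

\section{Limits of efficient testing}
\label{sec:limits}

We now show that the conclusion of Theorem~\ref{thm:UMM}
is very unlikely to hold for general Markov alternatives.
We use Regev's problem of \emph{learning with errors} (LWE) \cite{Regev}
with the following parameters.
For a dimension $\nu$, set $n:=2\nu+2$ and $d:=n^2$,
and let $q$ be a prime between $18d^6$ and $36d^6$.
We are given a uniformly random matrix $A\in\mathbb{Z}_q^{n\times\nu}$
and a vector $y\in\mathbb{Z}_q^n$.
In the \emph{planted case}, $y=As+\varepsilon$, where $s$ is uniform
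and the components of $\varepsilon$ are independent $N(0,\nu)$ variables
rounded to the nearest integer.
In the \emph{uniform case}, $y$ is uniform and independent of $A$.
To solve LWE is to tell the two cases apart with error probability $o(1)$.
The best known algorithms take time exponential in $\nu$.

\begin{theorem}\label{thm:hard}
  Suppose a testing algorithm runs in time polynomial in $N$ and $b$
  and guarantees $\ep_Q(E)\ge\mep(Q)-L(N)$
  for all homogeneous Markov alternatives with $|\mathbf{Z}|\le N^5$.
  \begin{enumerate}
  \item[(i)]
    If $L(N)=O(N^{1-\epsilon})$ for some $\epsilon>0$,
    LWE can be solved in polynomial time.
  \item[(ii)]
    If $L(N)=O(N/\ln^aN)$ for some $a>0$,
    LWE can be solved in time $\exp(O(\nu^{46/a}))$.
  \end{enumerate}
\end{theorem}

Since $\mep(Q)\le N\ln N$, Theorem~\ref{thm:main} gives $L(N)=O(N)$.
If LWE requires time $\exp(\nu^\gamma)$ for some $\gamma>0$,
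then by (ii) the term $14/\ln N$ in \eqref{eq:main}
cannot be replaced by $1/\ln^{a+1}N$ for any $a>46/\gamma$.

The idea of the proof is that the e-power of an algorithm can be estimated by simulation,
so a nearly optimal algorithm would let us estimate $\mep(Q)$.
We construct a chain whose bag reveals a random integer vector only modulo a lattice.
Information is lost when the lattice has a short vector,
an observation going back to Goldreich and Goldwasser \cite{GG}.

\begin{proof}
  All asymptotic statements refer to $\nu\to\infty$.

  \emph{A linear system.}
  Compute a matrix $V$ with $r\le n$ rows and entries in $\{0,\dots,q-1\}$
  whose kernel modulo $q$ is spanned by $y$ and the columns of $A$.
  In the planted case, with probability $1-o(1)$,
  the vector $v:=\varepsilon$ shows that
  \begin{equation}\label{eq:yes}
    Vv\equiv0\pmod q\quad\text{for some nonzero $v\in\mathbb{Z}^n$ with $\|v\|_1\le d$}.
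  \end{equation}
  In the uniform case, each nontrivial combination of the $\nu+1$ spanning vectors is uniform.
  So, except with probability $q^{\nu+1}(3d^3/q)^n\le2^{-\nu-1}$,
  \begin{equation}\label{eq:no}
    Vv\equiv0\pmod q\quad\text{for no nonzero $v\in\mathbb{Z}^n$ with $\|v\|_\infty\le d^3$}.
  \end{equation}
  It suffices to distinguish \eqref{eq:yes} from \eqref{eq:no}.

  Consider the integer equations
  $\sum_{i\le n}V_{ji}v_i-qv_{n+j}=0$, $j\in[r]$,
  together with the trivial equation $\sum_{i\le n}(v_i-v_i)=0$, numbered $j=0$.
  Write each left-hand side as a sum of \emph{terms} $\pm v_i$, with repetitions.
  There are $G=O(\nu^{14})$ terms in all.
  A term $g$ has an equation $j(g)$ and a sign $\sigma(g)$.
  Arrange the terms with the same unknown in a cycle, and let $g'$ be the successor of $g$.
  Let $\mathcal{L}$ be the lattice of all $\xi\in\mathbb{Z}^G$ such that
  \begin{equation}\label{eq:lattice}
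    \xi_{g'}=\xi_g\quad\text{for all $g$},
    \qquad
    \sum_{g:j(g)=j}\sigma(g)\xi_g=0\quad\text{for all $j$}.
  \end{equation}
  Call the $n$ positive terms of equation $0$ \emph{light}, and all other terms \emph{heavy}.
  Restriction to the light coordinates is a bijection
  from $\mathcal{L}$ to $\{v\in\mathbb{Z}^n:Vv\equiv0\pmod q\}$.

  \emph{The chain.}
  Set $K_g:=32d^2$ for light $g$ and $K_g:=32d^2G^2$ for heavy $g$,
  and let $K:=\sum_gK_g=O(\nu^{46})$.
  For an integer $J\ge K$ to be chosen later, set $N:=30KJ$.
  The chain has an initial state $o$ and $J$ disjoint copies of the following states:
  \emph{entry states} $\alpha_g$,
  \emph{exit states} $\beta_{j,\pm}$,
  and \emph{inner states} $(g,\theta,\pm)$ with a \emph{tag} $\theta\in[N^3]$.

  The chain makes independent \emph{excursions} starting at $o$.
  An excursion chooses a copy, a tag $\theta$, and a sign uniformly,
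  and a term $g$ with probability $K_g/K$.
  If the sign is $+$, it goes through $\alpha_g$ to $(g,\theta,+)$;
  if the sign is $-$, it goes through $\alpha_{g'}$ to $(g,\theta,-)$.
  From an inner state $(g,\theta,\zeta)$ it moves, with equal probabilities,
  to $(g,\theta,-\zeta)$ or to $\beta_{j(g),\zeta\sigma(g)}$.
  An exit state ends the excursion and is followed by $o$.
  Choosing first the entry state, and then the inner state from its conditional distribution,
  shows that this is a homogeneous Markov chain.
  It has at most $N^5$ states, and $b=O(\ln N)$.
  Let $Q$ be the distribution of its first $N$ states, and let $Z\sim Q$.

  Call a complete excursion \emph{even} or \emph{odd}
  according to its number of visits to inner states.
  An even excursion visits its two inner states equally often,
  so these visits do not reveal its sign.
  Let $Y$ consist of the final incomplete excursion (if any)
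  and of the multiset of the records of the complete excursions.
  The record of an excursion lists its copy, term, tag, and length,
  and also its sign if it is odd.
  In each copy, let $m_g$ be the number of even excursions with term $g$,
  and $x_g$ the number of those with sign $+$.
  Let $\mathbf{x}$ collect the vectors $x=(x_g)$ of all copies.

  \emph{The maximum e-power.}
  The pair $(Y,\mathbf{x})$ determines the bag $t:=t(Z)$.
  Given this pair, $Z$ is uniform on a set whose size $\mathcal{N}$ is easy to compute:
  it is the number of orderings of the multiset of records
  times the product of all $\binom{m_g}{x_g}$.
  By \eqref{eq:mep},
  \begin{equation}\label{eq:Delta}
    \Delta
    :=
    \E\ln\frac{|t^{-1}(t(Z))|}{\mathcal{N}}-\mep(Q)
    =
    H(Y\mid t)+H(\mathbf{x}\mid Y,t).
  \end{equation}

  We have $H(Y\mid t)=O(\ln N)$.
  Indeed, the incomplete excursion takes polynomially many values.
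  Together with the bag it determines $Y$, unless two complete excursions share a tag.
  That event has probability at most $1/N$,
  and on it there are at most $N!$ possibilities for $Y$ given the bag.

  Given $Y$, all the $x_g$ are independent binomial variables with parameters $m_g$ and $1/2$.
  Up to summands determined by $Y$,
  the number of visits to $\alpha_{g'}$ is $x_{g'}-x_g$,
  and the number of visits to $\beta_{j,\mp}$ is $\pm\sum_{g:j(g)=j}\sigma(g)x_g$.
  The visits to the other states are determined by $Y$.
  By \eqref{eq:lattice}, given $Y$ the bag carries exactly the cosets $x+\mathcal{L}$,
  one for each copy.
  Hence
  \[
    H(\mathbf{x}\mid Y,t)=J\,\E h,
  \]
  where $h$ is the entropy $H(x\mid x+\mathcal{L})$ in one copy,
  regarded as a function of $(m_g)$.

  An excursion has mean length 5 and is even with probability $1/3$,
  independently of its copy, term, tag, and sign.
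  So the number $N_{\mathrm{ev}}$ of even excursions
  is at least $N/30$ with probability $1-o(1)$.
  It is always at most $N/5$.
  Given $N_{\mathrm{ev}}$, the variable $m_g$ is binomial with mean $30K_gN_{\mathrm{ev}}/N$.

  \emph{Suppose \eqref{eq:no} holds.}
  If $m_g\le d^3$ for all light $g$,
  then $x+\mathcal{L}$ determines $x$, and $h=0$.
  The light $m_g$ have conditional means at most $192d^2$,
  so by the Chernoff bound this condition fails with probability at most $n2^{-d^3}$
  for large $\nu$.
  In any case $x$ is determined by its coset and its light coordinates,
  so $h$ is at most the sum of the light $m_g$.
  This sum has second moment $O(d^6)$.
  By the Cauchy--Schwarz inequality, $\E h=o(1)$.
  As $\ln N=o(J)$, we obtain $\Delta=o(J)$.

  \emph{Suppose \eqref{eq:yes} holds.}
  Let $\xi\in\mathcal{L}$ correspond to $v$.
  Its light coordinates have absolute values summing to at most $d$.
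  All its coordinates are at most $d$ in absolute value,
  since $|v_{n+j}|\le\|v\|_1$.
  By the Chernoff and union bounds,
  with probability $1-o(1)$ we have $m_g\ge K_g/2$ for all $g$.
  Assume this.
  The total variation distance between $x_g$ and $x_g+1$
  equals the largest binomial probability, which is at most $m_g^{-1/2}$.
  So the distance between $x$ and $x+\xi$ is at most
  \[
    \sum_g\frac{|\xi_g|}{\sqrt{m_g}}\le\frac{d}{4d}+\frac{dG}{4dG}=\frac12.
  \]
  In other words, $\sum_x\min(p(x),p(x+\xi))\ge1/2$,
  where $p$ is the distribution of $x$.
  On each line $x+\mathbb{Z}\xi$, the sum of these minima
  is at most the mass of the line minus its largest atom.
  Thus even someone who knows the line
  can guess $x$ with probability at most $1/2$, and so $h\ge\ln2$.
  Therefore $\Delta\ge0.6J$ for large $\nu$.

  \emph{The decision.}
  Choose $J\ge K$ so that $L(N)\le N/(300K)=J/10$.
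  We can do so with $N$ polynomial in $K$ in case (i),
  and with $N=\exp(O(K^{1/a}))$ in case (ii).
  Let $E$ be the output of the testing algorithm and $E':=(1+E)/2$.
  Then
  \[
    \mep(Q)-J/10-\ln2\le\ep_Q(E')\le\mep(Q).
  \]
  By \eqref{eq:Delta}, the expectation of
  $\ln(|t^{-1}(t(Z))|/\mathcal{N})-\ln E'$
  is at least $0.6J$ under \eqref{eq:yes}
  and at most $0.2J$ under \eqref{eq:no}, for large $\nu$.
  The second moment of this variable is polynomial in $N$,
  since $E'\ge1/2$ and $\E_QE'\le N!$ by \eqref{eq:numeraire}.
  Averaging it over polynomially many simulated data sequences
  distinguishes the two cases with error probability $o(1)$,
  in time polynomial in $N$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Against Markov alternatives, insisting on polynomial time
costs at most a fraction $O(1/\ln N)$ of the maximum e-power.
If LWE is subexponentially hard,
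the worst-case cost is not smaller than some power of $1/\ln N$.
It would be interesting to know whether $1/\ln N$ is the exact order.

Our algorithm is polynomial but slow,
and the constant in Theorem~\ref{thm:entropy} is large:
$\kappa$ exceeds $1/2$ only when $m>4e^{12}\ell^2$.
For practical use one would take short blocks,
and finding the best exponent in Corollary~\ref{cor:product} would then be valuable.

Two further questions remain open.
One is whether Theorem~\ref{thm:main} extends to hidden Markov alternatives,
for which conditioning on observations does not make the blocks independent.
The other is the complexity of computing the UMM e-value exactly
when the size of the observation space is part of the input;
Theorem~\ref{thm:UMM} answers the question of \cite{Vovk}
only as far as e-power is concerned.

\end{document}
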